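\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\A}{\mathbb{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{\textbf{\Large Gaussian approximation over all thresholds for a copula-based measure of tail asymmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the measure of tail asymmetry $\alpha(u)$ of Kato, Yoshiba and Eguchi, who obtained a Gaussian limit for its sample analogue at fixed thresholds when the margins are known.
For unknown margins, the rank-based analogue is approximated by a Gaussian process simultaneously at all thresholds $u$ for which both expected tail counts and $n(0.5-u)$ are at least $k$.
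Under conditions satisfied by the Gaussian, $t$ and BB7 copulas among others, the error in the probability of any band is $O(k^{-1/13})$ uniformly in the sample size $n$, and it vanishes if and only if $k\to\infty$.
For known margins the error is $O(k^{-1/2}\log^{3/2}k)$ uniformly over all copulas.
A Gumbel limit for the largest standardized error and a simultaneous confidence band without tuning parameters are derived.
The limit law of the rank-based analogue is also found for every copula at almost every threshold.
\end{abstract}

\section{Introduction}

Whether two variables are more likely to be jointly small or jointly large is a basic question in the choice of a copula for financial and actuarial data.
Kato, Yoshiba and Eguchi (2020) measure this asymmetry by the logarithm $\alpha(u)$ of the ratio of the probabilities that the copula gives to $[1-u,1]^2$ and $[0,u]^2$.
Their main theorem, Theorem 4 of that paper, says that the sample analogue of $\alpha$ is asymptotically Gaussian when the margins are known.
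Its proof establishes convergence at any finite set of fixed thresholds.

Two problems remain.
Margins are rarely known, and the asymptotic distribution of the rank-based analogue is left open there.
In addition, the measure is used by plotting it down to thresholds supported by a few dozen observations.
A theorem for fixed thresholds does not tell us how much of such a plot can be trusted.

Several related results are available.
Koike, Kato and Yoshiba (2024) extended the theory for known margins to the comparison of two copulas, at fixed thresholds or along one sequence of thresholds.
For ranks, Segers (2012) and Berghaus, B\"ucher and Volgushev (2017) proved unweighted and weighted convergence of the empirical copula process.
Einmahl, de Haan and Li (2006), Lalancette, Engelke and Volgushev (2021) and B\"ucher, Choi, Effertz and Volgushev (2026) studied rank-based tail processes on one intermediate scale.

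In this paper we give an approximation that holds on all scales at once.
The main result, Theorem \ref{thm:main}, has the following features:
the margins are unknown;
the two tails may have different tail orders;
the thresholds may approach both $0$, where the variance explodes, and $0.5$, where it vanishes;
the error bound depends neither on the sample size nor on the number of thresholds;
and the range of thresholds is the largest possible.

Section \ref{sec:def} recalls the measure.
Section \ref{sec:limit} gives the limit of its rank-based analogue for an arbitrary copula.
Regularity conditions are introduced and checked for some existing copulas in Section \ref{sec:reg}.
Section \ref{sec:main} presents the Gaussian approximations and their use in inference.
Earlier results are compared with ours in Section \ref{sec:comp}, and Section \ref{sec:disc} discusses limitations.

Throughout, $K$ and $c$ are positive constants that may change from line to line and depend at most on the copula.
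We write $a\asymp b$ for $cb\le a\le Kb$.
Inequalities between vectors are componentwise, and $|\cdot|$ is the maximum norm.

\section{Definitions and basic properties}\label{sec:def}

Let $(X_{1i},X_{2i})$, $i=1,\ldots,n$, be iid with continuous margins $F_1,F_2$ and copula $C$, and put $U_{ji}=F_j(X_{ji})$.
Let $P$ be the law of $(U_1,U_2)\sim C$ and $P_n$ the empirical law of the $(U_{1i},U_{2i})$.
Put $\G_n=\sqrt n(P_n-P)$, and let $\G$ be the centered Gaussian process with $\E[\G f\,\G g]=Pfg-Pf\,Pg$.

To treat both tails together, set $V_L=(U_1,U_2)$ and $V_U=(1-U_1,1-U_2)$.
For $\tau\in\{L,U\}$, let $C_\tau$ be the distribution function of $V_\tau=(V_{\tau1},V_{\tau2})$, and define
\[
p_\tau(u)=C_\tau(u,u),\qquad p(u)=p_L(u)\wedge p_U(u),\qquad h(u)=0.5-u .
\]
The argument $u\in(0,0.5]$ is often omitted.

\begin{defi}[Kato, Yoshiba and Eguchi]
Let $T_\tau(u)=P_n\{V_\tau\le(u,u)\}$.
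Let $T^*_\tau(u)$ be the same quantity with each $U_{ji}$ replaced by its rank divided by $n+1$.
The measure and its sample analogues are
\[
\alpha=\log(p_U/p_L),\qquad \hat\alpha=\log(T_U/T_L),\qquad \hat\alpha^*=\log(T^*_U/T^*_L),
\]
where infinite values are allowed and $\log(0/0)=0$.
\end{defi}

Where $p>0$, put $\A_n=\sqrt n(\hat\alpha-\alpha)$, $\A_n^*=\sqrt n(\hat\alpha^*-\alpha)$ and $\sigma^2=1/p_L+1/p_U$.
The limit of $\A_n$ found by Kato et al.\ (2020) is the centered Gaussian process $\A$ with covariance $\sigma^2(u\vee v)$.

\begin{defi}
For two processes $X,Y$ on a set $I$, let
\[
\dist_I(X,Y)=\sup\bigl|\PP\{X(u_i)\in B_i\text{ for all }i\}-\PP\{Y(u_i)\in B_i\text{ for all }i\}\bigr|,
\]
where the supremum is over all finite sets of points $u_i\in I$ and all intervals $B_i\subset\mathbb R$.
\end{defi}

By monotone limits it suffices to consider compact $B_i$.
For the same reason, if the processes are right-continuous and $I$ is an interval, then $\dist_I$ bounds the difference between their probabilities of staying between any two continuous curves on all of $I$.

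\section{Limit of the rank-based analogue for an arbitrary copula}\label{sec:limit}

A copula need not be differentiable anywhere on the diagonal.
It nevertheless has a simple expansion there.
Define, for almost every $u$,
\begin{gather*}
a_{\tau1}(u)=P(V_{\tau2}<V_{\tau1}\mid V_{\tau1}=u),\qquad
a_{\tau2}(u)=P(V_{\tau1}<V_{\tau2}\mid V_{\tau2}=u),\\
a_{\tau0}(u)=P(V_{\tau1}=V_{\tau2}\mid V_{\tau1}=u).
\end{gather*}

\begin{prop}\label{prop:exp}
For every copula there is a set $E\subset(0,0.5)$ of full Lebesgue measure such that, for $u\in E$ and both $\tau$, as $x\to0$,
\[
C_\tau(u+x_1,u+x_2)=p_\tau+a_{\tau1}x_1+a_{\tau2}x_2+a_{\tau0}(x_1\wedge x_2)+o(|x|).
\]
\end{prop}

For $x\in\mathbb R^2$, let
\begin{equation}\label{eq:f}
g_{\tau,u,x}=\one(V_\tau\le x)-\sum_{j=1}^2a_{\tau j}(u)\one(V_{\tau j}\le x_j),\qquad
f_u=\frac{g_{U,u,(u,u)}}{p_U(u)}-\frac{g_{L,u,(u,u)}}{p_L(u)} .
\end{equation}

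\begin{thm}\label{thm:any}
For every copula, the finite-dimensional distributions of $\A_n^*$ on $E\cap\{p>0\}$ converge to those of
\[
\A^*(u)=\G f_u+\mathbb M_L(u)-\mathbb M_U(u),\qquad
\mathbb M_\tau(u)=\frac{a_{\tau0}}{p_\tau}\max_{j=1,2}\G\one(V_{\tau j}\le u).
\]
In particular, $\A^*$ is centered Gaussian if $P(U_1=U_2)=0$.
\end{thm}

These results, and all those below, are proved in the Supplementary Material.
Mass on the diagonal can destroy the centered Gaussian limit.
Indeed, $\E\mathbb M_\tau=a_{\tau0}\sqrt{(u-p_\tau)/\pi}/p_\tau$.
For the Cuadras--Aug\'e copula $\{u_1u_2(u_1\wedge u_2)\}^{1/2}$ we have $a_{L0}(u)=\sqrt u/2$ and $a_{U0}(u)=\sqrt{1-u}/2$.
Hence $\E\A^*(u)\sim(2^{-1}-2^{-1/2})/\sqrt{\pi u}$ as $u\downarrow0$.

\section{Regularity conditions and some existing copulas}\label{sec:reg}

For a differentiable copula we take $a_{\tau j}(u)=\partial_jC_\tau(u,u)$, $j=1,2$, and $a_{\tau0}=0$.
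We write $a_\tau=a_{\tau1}+a_{\tau2}=p_\tau'$.

\begin{defi}
A copula is \emph{regular} if the following hold for $i,j\in\{1,2\}$ and both $\tau$.
\begin{itemize}
\item[(R1)] $C$ is twice continuously differentiable on $(0,1)^2$, its density is positive, and $|\partial_i\partial_jC(x)|\le K/\{x_i(1-x_i)\}$.
\item[(R2)] For some $\eta>0$, $|\partial_i\partial_jC_\tau(x)|\le Kp_\tau(u)/u^2$ whenever $0<u\le0.5$ and $|x-(u,u)|\le\eta u$.
\item[(R3)] As $u\downarrow0$, $ua_{\tau j}/p_\tau\to\kappa_{\tau j}<\infty$ and $p_\tau/u\to\lambda_\tau<1$.
\end{itemize}
\end{defi}

The bound in (R1) is that of Condition 4.1 of Segers (2012).
In (R3), $\lambda_\tau$ is the tail dependence coefficient and $\kappa_\tau=\kappa_{\tau1}+\kappa_{\tau2}$ is the tail order.
No rate of convergence is assumed.

\begin{prop}\label{prop:ex}
The following copulas are regular:
\begin{itemize}
\item[(i)] any copula whose density is positive and continuously differentiable on $[0,1]^2$, such as the Frank copula and the Ali--Mikhail--Haq copula with parameter in $(-1,1)$;
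\item[(ii)] the BB7 copula, including the Clayton copula with positive parameter;
\item[(iii)] the $t$ and Gaussian copulas with correlation in $(-1,1)$.
\end{itemize}
\end{prop}

For a regular copula $\A^*(u)=\G f_u$.
Let $\sigma_*^2(u)$ be its variance, and put
\begin{gather*}
w_1=P(U_1\le u,\,U_2\ge1-u),\qquad w_2=P(U_2\le u,\,U_1\ge1-u),\\
q=\sum_\tau\sum_{j=1}^2 a_{\tau j}(1-a_{\tau j})/p_\tau^2 .
\end{gather*}

\begin{prop}\label{prop:var}
For a regular copula,
\begin{multline}\label{eq:var}
\sigma_*^2=\sum_\tau\frac{(1-a_\tau)^2p_\tau+(a_{\tau1}^2+a_{\tau2}^2)(u-p_\tau)}{p_\tau^2}\\
-2\,\frac{a_{L1}a_{U2}w_1+a_{L2}a_{U1}w_2}{p_Lp_U}-u^2\Bigl(\frac{a_L}{p_L}-\frac{a_U}{p_U}\Bigr)^2 .
\end{multline}
Moreover $\sigma_*^2\asymp h/p$ on $(0,0.5)$, and $\sigma_*^2=qh+O(h^2)$ as $u\uparrow0.5$.
\end{prop}

For example, $\sigma_*^2=(1-2u)\sigma^2$ under independence.
The vanishing of $\sigma_*$ at $0.5$ explains why, in the simulation of Kato et al.\ (2020), the rank-based intervals are much shorter than those for known margins when $u$ is large.

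\section{Gaussian approximation of the two sample analogues}\label{sec:main}

The thresholds considered are those in
\[
I(n,k)=\{u\le0.5:\ np(u)\ge k\},\qquad I^*(n,k)=\{u\in I(n,k):\ nh(u)\ge k\}.
\]

\subsection{A sample from a copula}

\begin{thm}\label{thm:known}
There is an absolute constant $K$ such that, for every copula, every $n$ and every $k\ge2$,
\[
\dist_{I(n,k)}(\A_n,\A)\le Kk^{-1/2}\log^{3/2}k .
\]
\end{thm}

Taking $k$ proportional to $n$ recovers the convergence at fixed thresholds.
The exponent $1/2$ is optimal: under independence, if $np(u)=k$, then $\A_n(u)$ has an atom of size at least $ck^{-1/2}$.

\subsection{A sample from a distribution on $\mathbb R^2$}

\begin{thm}\label{thm:main}
Let $C$ be regular.
There is a constant $K$ such that, for every $n$ and every $k\ge2$,
\[
\dist_{I^*(n,k)}(\A_n^*,\A^*)\le Kk^{-1/13}.
\]
For a sequence $k=k_n\ge2$, the left-hand side tends to zero if and only if $k_n\to\infty$.
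\end{thm}

The proof has to overcome two difficulties.
Near $u=0.5$ the standard error of $\hat\alpha^*$ is of order $\sqrt{h/n}$.
Once $h<n^{-1/2}$, this is smaller than the remainder of order about $n^{-3/4}$ in the usual linear expansion of the empirical copula.
We therefore expand around the sample medians and condition on them.
The second difficulty is to keep $\log n$ out of the bound.
For this purpose each range of thresholds is discretized and smoothed on its own scale.

\subsection{The largest standardized error}

Define
\[
z(T,x)=(2\log T+\log\log T-\log\pi+2x)^{1/2},\qquad
\Lambda_n=\int_{I^*(n,1)}\frac{q(u)}{\sigma_*^2(u)}\,du .
\]

\begin{thm}\label{thm:gumbel}
Let $C$ be regular and let $\hat I_n=\{u\le0.5-1/n:\ T_L^*(u)T_U^*(u)>0\}$.
Then $\Lambda_n\asymp\log n$ and, for $x\in\mathbb R$,
\[
\PP\Bigl\{\sup_{u\in\hat I_n}\frac{|\A_n^*(u)|}{\sigma_*(u)}\le z(\Lambda_n,x)\Bigr\}\to\exp(-e^{-x}).
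\]
If $\lambda_L\lambda_U=0$, then $\Lambda_n\sim2\log n$.
If $\lambda_L\lambda_U>0$ and $w_j/u\to\omega_j$ as $u\downarrow0$, then $\Lambda_n\sim(1+\Theta)\log n$, where
\[
\Theta=\frac{\sum_\tau(\lambda_\tau^{-1}-1+2\kappa_{\tau1}\kappa_{\tau2})}
{\sum_\tau(1-\lambda_\tau)(\lambda_\tau^{-1}-2\kappa_{\tau1}\kappa_{\tau2})-2(\kappa_{L1}\kappa_{U2}\omega_1+\kappa_{L2}\kappa_{U1}\omega_2)} .
\]
\end{thm}

One term $\log n$ in $\Lambda_n$ comes from thresholds near $0.5$ and has no counterpart for known margins.
The rest comes from the tails.
For a BB7 copula with $\lambda_L=\lambda_U=\lambda$, the formula gives $\Theta=1/(1-\lambda)$.

\subsection{Interval estimation and hypothesis testing}

Consider the band
\begin{equation}\label{eq:band}
|\hat\alpha(u)-\alpha(u)|\le z(\log n,x)\sqrt{\frac1{nT_L(u)}+\frac1{nT_U(u)}}
\quad\text{whenever }T_L(u)T_U(u)>0 .
\end{equation}
Its rank version is obtained by replacing $\hat\alpha,T_L,T_U$ with $\hat\alpha^*,T_L^*,T_U^*$.

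\begin{thm}\label{thm:band}
\begin{itemize}
\item[(i)] For every copula with $C(0.5,0.5)>0$, the probability of \eqref{eq:band} tends to $\exp(-e^{-x})$.
\item[(ii)] For every regular copula, the probability of the rank version has lower limit at least $\exp(-e^{-x})$.
It tends to $\exp(-e^{-x})$ if $\kappa_L\vee\kappa_U>1$, and to $1$ if $\lambda_L\lambda_U>0$.
\end{itemize}
\end{thm}

The band needs no trimming, resampling or estimation of derivatives.
Its critical value is asymptotic to $\sqrt{2\log\log n}$, compared with $\sqrt{2\log n}$ for the Bonferroni band of Kato et al.\ (2020).
Rejecting $H_0:\alpha\equiv\alpha_0$ when $\alpha_0$ leaves the band gives an asymptotically valid test.

\section{Comparison with other results}\label{sec:comp}

For a smooth copula and a fixed compact set of thresholds, convergence of $\A_n^*$ follows from Segers (2012) by the delta method, and we do not claim it as new.
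Theorem \ref{thm:any} removes the smoothness assumption.
B\"ucher, Segers and Volgushev (2014) treat non-smooth copulas in a weak topology on the whole square, whereas Theorem \ref{thm:any} concerns pointwise laws on the diagonal.

The results closest to Theorem \ref{thm:main} are of two kinds.
Berghaus et al.\ (2017) divide the empirical copula process by weights of order $u^\omega$ with $\omega<1/2$.
These are much larger than $\sqrt{p_\tau(u)}$, so they do not reveal the law of the standardized error as $u\downarrow0$.
The tail processes of Einmahl et al.\ (2006), Lalancette et al.\ (2021) and B\"ucher et al.\ (2026) are normalized at one scale.
The last paper gives finite-sample bounds in high dimensions, which we do not consider.
To our knowledge, neither an approximation across all scales with an error free of $n$ nor the behavior near $u=0.5$ has been obtained for $\hat\alpha^*$.

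Several tools are borrowed.
Theorem \ref{thm:known} is a short consequence of the coupling of Mason and van Zwet (1987).
The combination of a smooth maximum, Gaussian comparison and anti-concentration follows Chernozhukov, Chetverikov and Kato (2013, 2017); we apply it to a product over scales.
Theorems \ref{thm:gumbel} and \ref{thm:band} are in the tradition of Darling and Erd\H{o}s (1956), Eicker (1979) and Jaeschke (1979).

\section{Discussion}\label{sec:disc}

For regular copulas, the rank-based curve has been shown to be approximately Gaussian as soon as the relevant expected counts are large, however slowly they grow.
The exponent $1/13$ is not claimed to be optimal.
The rank version of \eqref{eq:band} is conservative when both tails are dependent, and an exact band in that case would require estimates of $\sigma_*$ and $\Lambda_n$.
Gumbel approximations are typically slow, and we have not studied finite-sample coverage.
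Serially dependent data and fitted residuals are not covered.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proofs}

Let $r=\lfloor(n+1)u\rfloor$, and let $y_{\tau j}=y_{\tau j}(u)$ be the $r$th smallest sample value of $V_{\tau j}$, with $y_{\tau j}=0$ if $r=0$.
Almost surely,
\begin{equation}\label{eq:rank}
T_\tau^*(u)=P_n(V_\tau\le y_\tau),\qquad P_n(V_{\tau j}\le y_{\tau j})=r/n .
\end{equation}
Rectangles always have sides parallel to the axes.
We use the following known inequalities.
\begin{itemize}
\item[(F1)] $\PP(\sup_R|\G_n\one_R|>y)\le Ke^{-cy^2}$, the supremum being over all rectangles (Kiefer, 1961).
\item[(F2)] Let $Y$ be a separable centered Gaussian process on a subset of an interval of length $\Delta$.
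If $Y$ vanishes at one point and $\E\{Y(s)-Y(t)\}^2\le K|s-t|$, then $\PP(\sup|Y|>y)\le Ke^{-cy^2/\Delta}$.
This follows from the Sudakov--Fernique and Borell inequalities.
\item[(F3)] If $Y_1,\ldots,Y_N$ are jointly Gaussian with arbitrary means and variances at least $c$, then $\PP(|\max_iY_i|\le\varepsilon)\le K\varepsilon\sqrt{\log 2N}$.
This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).
\end{itemize}

\subsection{Proofs of Proposition \ref{prop:exp} and Theorem \ref{thm:any}}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Drop $\tau$ from $V$ and $a$.
Splitting according to the sign of $V_1-V_2$ gives
\begin{multline*}
C_\tau(x)=\int_0^{x_1}a_1+\int_0^{x_2}a_2+\int_0^{x_1\wedge x_2}a_0\\
-P(x_1<V_1<V_2\le x_2)-P(x_2<V_2<V_1\le x_1).
\end{multline*}
At a common Lebesgue point $u$ of $a_0,a_1,a_2$, the integrals have the asserted first-order terms.
If $|x-(u,u)|\le\varepsilon\le1/(2i)$, the last two probabilities sum to at most $\int_{u-\varepsilon}^{u+\varepsilon}b_i$, where
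\[
b_i(v)=P(0<|V_1-V_2|\le1/i\mid V_1=v).
\]
Almost every $u$ is a Lebesgue point of every $b_i$ and satisfies $b_i(u)\downarrow0$.
At such a point the two probabilities are $o(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
By \eqref{eq:rank} and asymptotic equicontinuity of the bivariate empirical process,
\begin{align*}
\sqrt n(y_{\tau j}-u)&=-\G_n\one(V_{\tau j}\le u)+o_P(1),\\
\sqrt n(T_\tau^*-p_\tau)&=\G_n\one\{V_\tau\le(u,u)\}+\sqrt n\{C_\tau(y_\tau)-p_\tau\}+o_P(1).
\end{align*}
By Proposition \ref{prop:exp}, the second line equals
\[
\G_ng_{\tau,u,(u,u)}-a_{\tau0}\max_j\G_n\one(V_{\tau j}\le u)+o_P(1).
\]
The multivariate central limit theorem, the continuous mapping theorem and the delta method finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
Given (R1), condition (R2) needs checking only for small $u$.
There are two simple cases in which (R1) implies (R2) and (R3) for a given tail.

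First, suppose that the density is positive and continuously differentiable up to the corner.
Then the second derivatives are bounded near it, $p_\tau\sim c_\tau u^2$ and $a_{\tau j}\sim c_\tau u$ for some $c_\tau>0$.
This case covers (i), where the second derivatives are bounded everywhere.

Second, suppose that $C$ is exchangeable and $0<\lambda_\tau<1$.
Then (R2) follows from (R1), and $|p_\tau''|\le K/u$.
Thus $p_\tau'(u)$ is within $K\varepsilon$ of $\{p_\tau(u+\varepsilon u)-p_\tau(u)\}/(\varepsilon u)$, which tends to $\lambda_\tau$.
Hence $p_\tau'\to\lambda_\tau$ and $\kappa_{\tau j}=1/2$.

(ii) The BB7 generator is $\varphi(x)=\{1-(1-x)^\theta\}^{-\delta}-1$, with $\delta>0$ and $\theta\ge1$.
It satisfies $|\varphi'(x)|\asymp x^{-\delta-1}(1-x)^{\theta-1}$ and $0<\chi(x)\le K/\{x(1-x)\}$, where $\chi=-\varphi''/\varphi'$.
Therefore $\partial_iC=\varphi'(x_i)/\varphi'(C)\le KC/x_i$.
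Now (R1) follows from $C\le x_i$ and
\[
\partial_i\partial_jC=\chi(C)\,\partial_iC\,\partial_jC-\one(i=j)\chi(x_i)\,\partial_iC .
\]
This formula also shows that the density is bounded near $(0,1)$ and $(1,0)$, so that $\omega_j=0$.
We have $\lambda_L=2^{-1/\delta}$ and $\lambda_U=2-2^{1/\theta}$.
The second case applies except to the upper tail for $\theta=1$, where the first case applies.

(iii) Let $\varrho$ be the correlation and $z_j$ the marginal quantile of order $x_j$.
For the $t_\nu$ copula, $\partial_1C$ is the $t_{\nu+1}$ distribution function at a constant multiple $w$ of $(z_2-\varrho z_1)/(\nu+z_1^2)^{1/2}$.
We have
\[
(1+|z_j|)\Bigl|\frac{\partial w}{\partial z_j}\Bigr|\le K(1+|w|),\qquad \frac{dz_j}{dx_j}\le\frac{K(1+|z_j|)}{x_j(1-x_j)} .
\]
These bounds and symmetry give (R1), and the second case applies.

For the Gaussian copula, $\partial_1C=\Phi(w)$ with $w=(z_2-\varrho z_1)/\sqrt{1-\varrho^2}$.
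So $|\partial_j\partial_1C|\le K\Phi'(w)/\Phi'(z_j)$, which gives (R1).
Put $z=\Phi^{-1}(u)$ and $b=\sqrt{(1-\varrho)/(1+\varrho)}$.
Then $a_{\tau j}=\Phi(bz)$ is regularly varying with index $b^2$, and Karamata's theorem gives (R3).
If $|x_j-u|\le u/2$, then $z_j=z+O(1/|z|)$.
By Mills' ratio the second derivatives are therefore $O\{\Phi'(bz)/\Phi'(z)\}=O(a_{\tau j}/u)$, which gives (R2).
\end{proof}

\subsection{Proof of Proposition \ref{prop:var} and a lemma on correlations}

Let $C$ be regular.
Since $p_\tau\le u$, we have $\kappa_\tau\ge1$, with equality if $\lambda_\tau>0$.
Hence $a_\tau\to\lambda_\tau<1$.
Together with positivity of the density and (R2), this gives, for $0<u\le v\le0.5$,
\begin{equation}\label{eq:basic}
a_\tau\asymp\frac{p_\tau}u,\quad 1-a_{\tau j}\ge c,\quad |a_{\tau j}'|\le\frac{Kp_\tau}{u^2},\quad
\Bigl(\frac vu\Bigr)^c\le\frac{p_\tau(v)}{p_\tau(u)}\le\Bigl(\frac vu\Bigr)^K .
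\end{equation}
In particular, $q\asymp1/(up)$.

Call the six sets $\{V_\tau\le(u,u)\}$ and $\{V_{\tau j}\le u\}$ the \emph{tail sets} at $u$.
Let $F_u$ be the sum of $\one_B/P(B)$ over these sets.
Then
\begin{equation}\label{eq:env}
|f_u|\le KF_u,\qquad PF_u=6,\qquad F_u\le6/p(u).
\end{equation}
The \emph{cross} with center $x$ and half-width $\ell$ is $\{|U_1-x_1|\le\ell\}\cup\{|U_2-x_2|\le\ell\}$.
If $X$ is a cross with $\ell\le1/4$ and $|x-(0.5,0.5)|\le1/16$, then every tail set $B$ satisfies
\begin{equation}\label{eq:cross}
P(B\cap X)\le K\ell P(B).
\end{equation}
For $u\ge1/8$ this holds because $P(B)\ge c$.
For $u<1/8$ the intersection is empty, or $P(B)=u$ and the intersection is a rectangle with sides $u$ and $2\ell$.
On that rectangle the density is bounded by (R1).

\begin{proof}[Proof of Proposition \ref{prop:var}]
The function $g_{\tau,u,(u,u)}$ equals $1-a_\tau$ on a set of mass $p_\tau$, equals $-a_{\tau j}$ on a set of mass $u-p_\tau$ for each $j$, and vanishes elsewhere.
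The supports for $L$ and $U$ overlap in the two sets of masses $w_1,w_2$.
This gives \eqref{eq:var}.

The lines $U_j=u$ and $U_j=1-u$ cut the square into nine cells on which $f_u$ is constant.
The nine values are Lipschitz in $u\in[1/4,1/2]$.
At $u=0.5$ we have $p_L=p_U$ and $a_{Uj}=1-a_{Lj}$, so the four corner values all equal $\gamma=\{a_L(0.5)-1\}/p(0.5)$.
If $X_u$ denotes the cross formed by the other five cells, then
\begin{equation}\label{eq:center}
|f_u-\gamma|\le K(h+\one_{X_u}),\qquad 1/4\le u<1/2 .
\end{equation}
The middle cell has mass $O(h^2)$.
On the other two cells with $u<U_j<1-u$, the values of $f_u-\gamma$ are $(1-a_{Lj})/p$ and $-a_{Lj}/p$, up to $O(h)$.
Their masses are $2ha_{Lj}$ and $2h(1-a_{Lj})$, up to $O(h^2)$.
Hence $\sigma_*^2=qh+O(h^2)$.

Near zero, \eqref{eq:env} gives $\max_\tau(1-a_\tau)^2/p_\tau-K\le\sigma_*^2\le K/p$.
On compact subsets of $(0,0.5)$, $\sigma_*$ is continuous and positive, because $f_u$ is not constant.
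Thus $\sigma_*^2\asymp h/p$.
\end{proof}

Define two time scales by
\[
t(u)=\log\frac{u}{h(u)},\qquad \Lambda(u)=\int_{1/4}^u\frac{q}{\sigma_*^2}.
\]
Both map $(0,0.5)$ onto $\mathbb R$, and $\Lambda'\asymp1/(uh)\asymp t'$.

\begin{lem}\label{lem:corr}
Let $u<v$, $d=\Lambda(v)-\Lambda(u)$, and let $\rho$ be the correlation of $f_u$ and $f_v$.
Then
\[
\var(f_v-f_u)\le K\sigma_*^2(u)d,\qquad |\rho-e^{-d/2}|\le Kd^2,\qquad |\rho|\le e^{-cd}.
\]
\end{lem}

\begin{proof}
\emph{Small $d$.}
Put $\varepsilon=(v-u)/u\asymp hd$ and $J_\tau=g_{\tau,u,(v,v)}-g_{\tau,u,(u,u)}$.
Let $J=J_U/p_U(u)-J_L/p_L(u)$.
By \eqref{eq:basic}, $|f_v-f_u-J|\le K\varepsilon F_v$ and $P|J|\le K\varepsilon$.
So \eqref{eq:env} yields $\var(f_v-f_u)=PJ^2+O(\varepsilon^2/p)$.

In the coordinates $V_\tau$, the function $J_\tau$ equals $1-a_{\tau1}$ on $(u,v]\times[0,u]$ and $-a_{\tau1}$ on $(u,v]\times(v,1]$.
By (R2), these sets have masses $a_{\tau1}(v-u)$ and $(1-a_{\tau1})(v-u)$, up to $O(\varepsilon^2p_\tau)$.
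The same holds with the coordinates interchanged, and $(u,v]^2$ has mass $O(\varepsilon^2p_\tau)$.
The product $J_LJ_U/(p_Lp_U)$ is $O(u^{-2})$ and is supported on two squares whose mass is $O(\varepsilon^2u)$ by (R1).
Therefore
\[
\var(f_v-f_u)=q(u)(v-u)+O(\varepsilon^2/p)=q(u)(v-u)+O(\sigma_*^2d^2).
\]
Differentiating \eqref{eq:var} and $q$, and using \eqref{eq:basic}, gives $|(\sigma_*^2)'|\le K/(up)$ and $|q'|\le K/(u^2p)$.
So $\log\sigma_*$ and $\log q$ are Lipschitz functions of $\Lambda$.
It follows that
\[
2(1-\rho)=\frac{\var(f_v-f_u)-\{\sigma_*(v)-\sigma_*(u)\}^2}{\sigma_*(u)\sigma_*(v)}=d+O(d^2).
\]
This proves all three claims for small $d$.
By Proposition \ref{prop:var} and \eqref{eq:basic}, $\sigma_*(v)/\sigma_*(u)\le Ke^{-cd}$.
The first two claims are therefore trivial for other $d$.

\emph{Large $d$.}
If $v<1/4$, then \eqref{eq:env} gives $|\cov(f_u,f_v)|\le K/p(v)$.
If $v\ge1/4$, then \eqref{eq:env}--\eqref{eq:center} give $|\cov(f_u,f_v)|\le Kh(v)$.
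In both cases $|\rho|\le K\sigma_*(v)/\sigma_*(u)\le Ke^{-cd}$.

\emph{Intermediate $d$.}
It remains to bound $|\rho|$ away from $1$ for $d$ in a fixed compact subset of $(0,\infty)$.
We have $\sigma_*^2(v)(1-\rho^2)=\var(f_v-\zeta f_u)$ for some $|\zeta|\le K$.

Suppose that $v$ is small, and choose $\tau$ with $p_\tau(v)=p(v)$.
On $\{V_\tau\le(v,v)\}$, $f_v$ is a constant of modulus at least $c/p(v)$.
This set splits into $\{V_\tau\le(u,u)\}$ and the rest.
Both parts have mass at least $cp(v)$, and $f_u$ is nonnegative on one and nonpositive on the other.
So $|f_v-\zeta f_u|\ge c/p(v)$ on one of them.
The variance is thus at least $c/p(v)-K$, which exceeds $c\sigma_*^2(v)$ for $v$ below some $v_0>0$.

For $v\ge v_0$, consider $(u,v]\times[0,u]$ and $(v,1-v)\times[0,u]$.
Both have mass at least $ch(v)$, and $f_u$ is constant on their union.
The values of $f_v$ on them differ by $\{1-a_{L1}(v)\}/p_L(v)\ge c$.
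So the variance is at least $ch(v)\ge c\sigma_*^2(v)$.
\end{proof}

\subsection{Two lemmas for the Gaussian approximations}

Suppose that a set of thresholds is partitioned into finitely many blocks $I_b$.
Attach to them numbers $m_b\ge k\ge2$, at most $K$ of which lie in any interval $[x,2x]$.
For fixed $\nu>0$ and $\nu'\ge0$ we then have
\begin{equation}\label{eq:sum}
\sum_bm_b^{-\nu}\log^{\nu'}m_b\le Kk^{-\nu}\log^{\nu'}k .
\end{equation}
Let $Z$ be a centered Gaussian process with variances at least $c$.
Assume that, within each block, $\E\{Z(u)-Z(v)\}^2\le K|t(u)-t(v)|$ for a function $t$ that varies by at most $K$.

Split $I_b$ into at most $Km_b^2$ parts on which $t$ varies by at most $m_b^{-2}$, and select a point in each part.
Let $\mathcal N_b$ be the set of selected points and $\varpi u$ the one in the part containing $u$.
Given finitely many thresholds $u_i$ and intervals $B_i=[l_i,r_i]$, put
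\[
H_b(X)=\max_{u_i\in I_b}\max\{X(u_i)-r_i,\ l_i-X(u_i)\},
\]
ignoring blocks that contain no $u_i$.
The event in the definition of $\dist$ is $\{H_b(X)\le0\text{ for all }b\}$.

\begin{lem}\label{lem:anti}
With probability at least $1-K/k$, $|H_b(Z)-H_b(Z\circ\varpi)|\le m_b^{-1/2}$ for all $b$.
If $\varepsilon_b\ge m_b^{-1/2}$, then
\[
\PP\{|H_b(Z)|\le\varepsilon_b\text{ for some }b\}\le K\sum_b\varepsilon_b\sqrt{\log m_b}.
\]
\end{lem}

\begin{proof}
By (F2), the first inequality fails in block $b$ with probability at most $Km_b^2e^{-cm_b}\le K/m_b$.
The variable $H_b(Z\circ\varpi)$ is the maximum of at most $2|\mathcal N_b|$ variables of the form $\pm Z(v)-\text{constant}$.
Apply (F3) with $2\varepsilon_b$ and sum over $b$.
\end{proof}

\begin{lem}\label{lem:rect}
Consider finitely many independent points in the plane with continuous margins.
Let $\nu$ be their counting measure and $\mu=\E\nu$.
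If $\mu(D)\le N$ and $N\ge2$, then with probability at least $1-K/N$,
\[
|\nu(R)-\mu(R)|\le K\{\sqrt{\mu(R)}+1\}\log N\quad\text{for all rectangles }R\subset D .
\]
\end{lem}

\begin{proof}
Cut each axis into at most $N+1$ intervals so that each resulting strip meets $D$ in $\mu$-mass at most $1$.
Bernstein's inequality and a union bound give the claim for the at most $(N+2)^4$ sets $R'\cap D$, where $R'$ is a rectangle of this grid.
Any rectangle $R\subset D$ lies between two such sets whose masses differ by at most $4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}}

\begin{proof}
All constants in this proof are absolute, and we may assume that $k$ is large.
Let $W_\tau=V_{\tau1}\vee V_{\tau2}$, whose distribution function is $p_\tau$.
The events $\{W_\tau\le0.5\}$ are almost surely disjoint and have the same probability $p_0$.
Put $\xi=p_L(W_L)$ on the first and $\xi=1-p_U(W_U)$ on the second.
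Otherwise draw $\xi$ uniformly from $(p_0,1-p_0)$.
Then $\xi$ is uniform, and its empirical process $\mathbb U_n$ satisfies almost surely
\[
\sqrt n(T_L-p_L)=\mathbb U_n(p_L),\qquad \sqrt n(T_U-p_U)=-\mathbb U_n(1-p_U).
\]
Mason and van Zwet (1987) couple $\mathbb U_n$ with a Brownian bridge $\mathbb B$ so that
\[
\PP\Bigl\{\sup_{[0,d/n]\cup[1-d/n,1]}\sqrt n\,|\mathbb U_n-\mathbb B|>K\log d+y\Bigr\}\le Ke^{-cy},\qquad 1\le d\le n,\ y\ge0 .
\]
Apply this and (F2) with $d=2k,4k,\ldots$.
With probability at least $1-K/k$, for all $s\in[k/n,0.5]$ and $x\in\{s,1-s\}$,
\[
|\mathbb U_n(x)-\mathbb B(x)|\le Kn^{-1/2}\log(ns),\qquad |\mathbb B(x)|\le K\sqrt{s\log(ns)} .
\]
The process $-\mathbb B(1-p_U)/p_U-\mathbb B(p_L)/p_L$ has covariance $\sigma^2(u\vee v)$, so we take it as $\A$.

Let $m_b=2^bk$ and $I_b=\{u:m_b\le np<2m_b\}$ for $b\ge0$.
On the above event, $|T_\tau/p_\tau-1|\le K(m_b^{-1}\log m_b)^{1/2}$ on $I_b$.
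Expanding the logarithm gives
\[
\sqrt{m_b/n}\,|\A_n-\A|\le Km_b^{-1/2}\log m_b=:\varepsilon_b\quad\text{on }I_b .
\]
Put $Z=\sqrt{m_b/n}\,\A$ on $I_b$ and $t=\log\sigma^2$.
The band events for the two rescaled processes can then differ only if $|H_b(Z)|\le\varepsilon_b$ for some $b$.
Lemma \ref{lem:anti} and \eqref{eq:sum} give the theorem.

For the remark after the theorem, $N=n(T_L+T_U)$ is binomial with mean $2k\le n/2$.
It is even and at most $8k$ with probability at least $1/4$.
Given such an $N$, $T_L=T_U$ with probability at least $ck^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For the upper bound we may assume that $k$ exceeds a large constant and that $I^*(n,k)$ is nonempty, so $n\ge k$.
Use $t=\log(u/h)$ and the nonempty blocks
\[
I_b=\{u\in I^*(n,k):b\le t(u)<b+1\},\qquad m_b=n\inf_{I_b}(p\wedge h),\qquad b\in\mathbb Z .
\]
Call a block \emph{outer} if $b<0$, so that $u<1/4$, and \emph{central} otherwise.
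We have $m_b\asymp np$ on outer blocks and $m_b\asymp nh$ on central blocks.
By \eqref{eq:basic}, at most $K$ of the $m_b$ lie in any $[x,2x]$, and there are at most $K\log n$ blocks.

Let $\sigma_b$ be any value of $\sigma_*$ on $I_b$.
In both cases,
\begin{equation}\label{eq:se}
\sigma_b/\sqrt n\asymp h\,m_b^{-1/2}\quad\text{on }I_b .
\end{equation}
Put $Z_n=\A_n^*/\sigma_b$ and $Z=\A^*/\sigma_b$ on $I_b$.
This rescaling does not change $\dist$.
By Lemma \ref{lem:corr}, Lemma \ref{lem:anti} applies to $Z$.
Let $\mathcal N=\bigcup_b\mathcal N_b$ and $\varepsilon_b=m_b^{-1/12}$.

\medskip\noindent\emph{Step 1: conditioning on the medians.}
Let $M_j$ be the $\lceil n/2\rceil$th smallest value of $U_{ji}$, and put $s=(M_1-0.5,M_2-0.5)$.
Let $Q_1^s,\ldots,Q_4^s$ be the open quadrants with vertex $M=(M_1,M_2)$.
Let $\mathcal F$ be generated by the indices and values of the one or two observations attaining $M_1,M_2$, and by the quadrant labels $l(i)$ of the other observations.

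Given the values of the distinguished observations, the event specifying their indices and all labels is either empty or a product event in the other observations.
Hence, given $\mathcal F$, the other observations are independent with laws $P(\,\cdot\mid Q^s_{l(i)})$.

By (F1), $\Omega_1=\{\sup_R|\G_n\one_R|\le\log k\}$ has probability at least $1-K/k$.
It is contained in the $\mathcal F$-measurable event
\[
\Omega_0=\Bigl\{|s|\vee\max_l|(P_n-P)(Q_l^s)|\le2n^{-1/2}\log k\Bigr\}.
\]
On $\Omega_0$, $|s|$ is small and $P(Q_l^s)\ge c$.

For $v\in\mathcal N_b$, let $x_L=x_U=(v,v)$ if the block is outer.
If it is central, let $x_L=(v,v)+s$ and $x_U=(v,v)-s$.
Define
\[
\tilde f_v^s=\frac1{\sigma_b}\Bigl\{\frac{g_{U,v,x_U}}{p_U(v)}-\frac{g_{L,v,x_L}}{p_L(v)}-\gamma\one(b\ge0)\Bigr\},\qquad S=(\G_n\tilde f_v^s)_{v\in\mathcal N}.
\]
Thus, in a central block, the lines separating the nine cells of $f_v$ are moved by $s$, and the values on the cells do not depend on $s$.

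\medskip\noindent\emph{Step 2: linearization.}
We show that, with probability at least $1-K/k$,
\begin{equation}\label{eq:lin}
|Z_n(u)-S_{\varpi u}|\le\varepsilon_b\quad\text{for all $b$ and all }u\in I_b .
\end{equation}
Fix a block, and write $m=m_b$ and $\delta=m^{-1/2}\log m$.

For an outer block, let $D$ range over the six tail sets at $2\sup I_b$.
Each satisfies $nP(D)\ge m$, and we apply Lemma \ref{lem:rect} with $N=nP(D)$.

For a central block, let $D$ be the cross with center $M$ and half-width $1.5\sup_{I_b}h$, so that $nP(D)\asymp m$.
We apply Lemma \ref{lem:rect} conditionally on $\mathcal F$ to the undistinguished observations.
On $\Omega_0$ their mean measure satisfies
\[
|\mu(R)-nP(R)|\le K\sqrt n\,P(R)\log k\le K\sqrt{nP(R)}\log m .
\]
In either case, on $\Omega_1$ apart from an event of probability at most $K/m$,
\begin{equation}\label{eq:loc}
|(P_n-P)(R)|\le KP(D)\bigl\{\delta\sqrt{P(R)/P(D)}+\delta^2\bigr\}\quad\text{for all rectangles }R\subset D .
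\end{equation}

Let $u\in I_b$, $v=\varpi u$ and $y_\tau=y_\tau(u)$.
Note that $|u-v|\le Kuh/m^2$ and $|r/n-u|\le1/n$.
In an outer block, \eqref{eq:loc} for the marginal tail sets gives $|y_\tau-x_\tau|\le K\delta u$.
In a central block, $nh+O(1)$ sample values of $V_{\tau j}$ lie between $y_{\tau j}$ and the value corresponding to $M_j$.
So \eqref{eq:loc}, applied to strips adjacent to the line $U_j=M_j$, gives $|y_\tau-x_\tau|\le K\delta h$.

From \eqref{eq:rank} we have the exact identity
\begin{multline}\label{eq:id}
T_\tau^*(u)-p_\tau(v)=(P_n-P)g_{\tau,v,y_\tau}+a_\tau(v)(r/n-v)\\
+\Bigl\{C_\tau(y_\tau)-p_\tau(v)-\sum_ja_{\tau j}(v)(y_{\tau j}-v)\Bigr\}.
\end{multline}
By \eqref{eq:basic} and (R2), the last two terms are $O(\delta^2p_\tau)$ in an outer block.
In a central block they are $O\{1/n+(|s|+\delta h)^2\}=O(\delta^2h)$, since $\delta^2h\asymp n^{-1}\log^2m$.

The difference $g_{\tau,v,y_\tau}-g_{\tau,v,x_\tau}$ is a linear combination of indicators of four rectangles $R$.
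Each lies in one of the sets $D$ and has $P(R)\le K\delta P(D)$, by uniformity of the margins or by \eqref{eq:basic} and (R2).
The coefficients are $O\{p_\tau/P(D)\}$ in an outer block and $O(1)$ in a central block.
Since $h\asymp1$ in the first case and $p_\tau\asymp1$ in the second, \eqref{eq:loc} and \eqref{eq:id} give in both cases
\[
\frac{T_\tau^*(u)}{p_\tau(v)}-1=\frac{(P_n-P)g_{\tau,v,x_\tau}}{p_\tau(v)}+O(\delta^{3/2}h).
\]
By \eqref{eq:id} and \eqref{eq:loc}, the left-hand side is $O(\delta)$ in an outer block.
By \eqref{eq:id} and the definition of $\Omega_1$, it is $O(n^{-1/2}\log m)$ in a central block.
Its square is therefore always $O(\delta^2h)$.
Also $|\alpha(u)-\alpha(v)|\le Kh/m^2$.
Taking logarithms and using \eqref{eq:se}, we obtain
\[
|Z_n(u)-S_v|\le K\delta^{3/2}\sqrt m=Km^{-1/4}\log^{3/2}m\le\varepsilon_b .
\]
Summing the exceptional probabilities by \eqref{eq:sum} proves \eqref{eq:lin}.

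\medskip\noindent\emph{Step 3: the effect of the shift on moments.}
Let $\mu_l^s$ and $\Gamma_l^s$ be the mean vector and covariance matrix of $(\tilde f_v^s)_{v\in\mathcal N}$ under $P(\,\cdot\mid Q_l^s)$.
We show that on $\Omega_0$ their entries are bounded and, entrywise,
\begin{equation}\label{eq:stab}
|\mu_l^s-\mu_l^0|\le K|s|^{1/2},\qquad|\Gamma_l^s-\Gamma_l^0|\le K|s|^{1/2}.
\end{equation}

Assign the size $e_A=P(A)$ to a tail set $A$ at a threshold of an outer block.
At a central threshold $v$, assign $e_A=h(v)$ to the five cells of the cross and $e_A=1$ to the corner cells.
The whole square also has size $1$.
Write $A^s$ for the moved set; tail sets do not move.
By \eqref{eq:basic}, \eqref{eq:center} and Proposition \ref{prop:var}, $\tilde f_v^s$ is a linear combination of at most nine indicators $\one_{A^s}$ with coefficients $O(e_A^{-1/2})$.
Since $P(A^s)\le2e_A$, the moments are bounded.
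For \eqref{eq:stab} it suffices to prove
\[
\epsilon:=|P(A^s\cap B^s\cap Q_l^s)-P(A^0\cap B^0\cap Q_l^0)|\le K\sqrt{|s|e_Ae_B}.
\]

Uniformity of the margins gives $\epsilon\le K|s|$, and clearly $\epsilon\le2(e_A\wedge e_B)$.
If $A$ is a cell of a cross, we also have $\epsilon\le K|s|e_A$.
This needs proof only if $e_A<1/8$.
In that case one side of the intersection, say the first, is an interval in $(1/4,3/4)$ of length at most $2e_A$ that moves rigidly with $s$.
The endpoints of the other side move by at most $|s|$.
The mass is the integral over the first side of a difference of two values of $\partial_1C$.
By (R1), $\partial_1C$ is Lipschitz on $[1/4,3/4]\times(0,1)$, and the bound follows.

There are now four cases, up to symmetry.
\begin{itemize}
\item If $e_A=1$, then $\epsilon\le K(|s|\wedge e_B)$.
\item If both sets are cells of crosses, then $\epsilon\le K|s|(e_A\wedge e_B)$.
\item If $A$ is a cell of a cross and $B$ is a tail set, then \eqref{eq:cross} and the preceding bound give $\epsilon\le Ke_A(|s|\wedge e_B)$.
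\item If both are tail sets, only the quadrant moves, and \eqref{eq:cross} gives $\epsilon\le K|s|(e_A\wedge e_B)$.
\end{itemize}
Each bound implies the required one, which proves \eqref{eq:stab}.

The envelopes \eqref{eq:env} and \eqref{eq:center} also give, on $\Omega_0$,
\begin{equation}\label{eq:third}
\max_{v\in\mathcal N_b}|\tilde f_v^s|\le K\sqrt{n/m_b},\qquad P\max_{v\in\mathcal N_b}|\tilde f_v^s|^3\le K\sqrt{n/m_b}.
\end{equation}

\medskip\noindent\emph{Step 4: smoothing each block on its own scale.}
For $x\in\mathbb R^{\mathcal N}$, $H_b(x\circ\varpi)$ is the maximum of at most $2|\mathcal N_b|$ functions $L(x)=\pm x_v-\text{constant}$.
Put
\[
\beta_b=\varepsilon_b^{-1}\log(2|\mathcal N_b|)\le Km_b^{1/12}\log m_b,\qquad \tilde H_b(x)=\beta_b^{-1}\log\sum_Le^{\beta_bL(x)} .
\]
Then $0\le\tilde H_b(x)-H_b(x\circ\varpi)\le\varepsilon_b$.
Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and define
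\[
\phi_\pm(x)=\prod_b\psi\{\tilde H_b(x)/\varepsilon_b\mp2\}.
\]
Suppose that $|H_b(X)-H_b(x\circ\varpi)|\le\varepsilon_b$ for all $b$.
Then
\[
\phi_-(x)\le\one\{H_b(X)\le0\text{ for all }b\}\le\phi_+(x),
\]
and the two bounds coincide unless $|H_b(X)|\le4\varepsilon_b$ for some $b$.
By \eqref{eq:lin}, Lemma \ref{lem:anti} and \eqref{eq:sum}, it remains to prove, for $\phi=\phi_\pm$, that
\begin{equation}\label{eq:goal}
|\E\phi(S)-\E\phi(Z|_{\mathcal N})|\le Kk^{-1/13}.
\end{equation}

The first derivatives of $\tilde H_b$ are signed sums of the weights $e^{\beta_bL}/\sum e^{\beta_bL}$.
Differentiating these weights shows that, for $j\le3$, the absolute values of the $j$th-order partial derivatives of $\tilde H_b$ sum to at most $K\beta_b^{j-1}$.
All factors of $\phi$ lie in $[0,1]$, so the chain and product rules give
\begin{equation}\label{eq:der}
\sum_{v_1\in\mathcal N_{b_1},\ldots,v_j\in\mathcal N_{b_j}}|\partial_{v_1}\cdots\partial_{v_j}\phi|\le K\beta_{b_1}\cdots\beta_{b_j},\qquad j\le3 .
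\end{equation}

Now let $\xi_i$ be at most $n$ independent centered vectors such that
\begin{equation}\label{eq:mom}
n\E\xi_{iv}^2\le K,\qquad n\E\max_{v\in\mathcal N_b}|\xi_{iv}|^3\le Km_b^{-1/2}.
\end{equation}
Let $Y$ be a centered Gaussian vector whose covariances are within $\Delta=Kn^{-1/4}\log^2n$ of those of $\sum_i\xi_i$.
We claim that, for every fixed vector $x$,
\begin{multline}\label{eq:lind}
\Bigl|\E\phi\Bigl(x+\sum_i\xi_i\Bigr)-\E\phi(x+Y)\Bigr|\\
\le K\Bigl(\sum_b\beta_bm_b^{-1/6}\log^{1/2}m_b\Bigr)^3+K\Delta\Bigl(\sum_b\beta_b\Bigr)^2\le Kk^{-1/13}.
\end{multline}

To see this, replace the $\xi_i$ one at a time by independent centered Gaussian vectors with the same covariances.
These satisfy \eqref{eq:mom} with an extra factor $\log^{3/2}m_b$, because $|\mathcal N_b|\le Km_b^2$ and $m_b\le n$.
In each replacement the Taylor terms of orders one and two cancel.
By \eqref{eq:der}, the remainder for an increment $\xi$ is at most $K(\sum_b\beta_b\max_{\mathcal N_b}|\xi_v|)^3$.
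Minkowski's inequality yields the first term in \eqref{eq:lind}.

Let $Y'$ be the resulting Gaussian sum, taken independent of $Y$.
By Gaussian integration by parts, the derivative of $\E\phi(x+\sqrt\lambda\,Y'+\sqrt{1-\lambda}\,Y)$ in $\lambda$ is half the sum of the covariance differences times the expected second derivatives.
With \eqref{eq:der}, this yields the second term.

Finally, the first term is at most $Kk^{-1/4}\log^{9/2}k$ by \eqref{eq:sum}.
The second is at most $Kn^{-1/12}\log^6n$, because $\sum_b\beta_b\le Kn^{1/12}\log^2n$.
Since $k\le n$, this proves \eqref{eq:lind}.

\medskip\noindent\emph{Step 5: two Gaussian replacements.}
For the undistinguished observations, put $\xi_i=n^{-1/2}\{\tilde f^s(U_{1i},U_{2i})-\mu^s_{l(i)}\}$.
Then
\[
S=\sum_i\xi_i+W^s+S',\qquad W^s=\sum_l\mu_l^s\,\G_n\one_{Q_l^s},
\]
where $S'$ is the contribution of the distinguished observations.
On $\Omega_0$, by \eqref{eq:third} and \eqref{eq:der}, deleting $S'$ changes $\phi$ by at most $K\sum_b\beta_bm_b^{-1/2}\le Kk^{-1/13}$.

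The vector $W^s$ is $\mathcal F$-measurable.
Given $\mathcal F$, on $\Omega_0$, the $\xi_i$ are independent and centered, and they satisfy \eqref{eq:mom} by Step 3.
The covariance of their sum is $\sum_lP_n(Q_l^s)\Gamma_l^s$.
By \eqref{eq:stab}, this is within $\Delta$ of $\Gamma=\sum_lP(Q_l^0)\Gamma_l^0$.
Let $Y_1\sim N(0,\Gamma)$ be independent of the data.
Applying \eqref{eq:lind} conditionally gives
\[
|\E\phi(S)-\E\phi(Y_1+W^s)|\le Kk^{-1/13}.
\]

Lemma \ref{lem:rect}, with $D$ the whole square, shows that with probability at least $1-K/n$,
\[
|\G_n(\one_{Q_l^s}-\one_{Q_l^0})|\le K(|s|^{1/2}+n^{-1/2})\log n .
\]
On $\Omega_1$, this and \eqref{eq:stab} give $|W^s-W^0|\le\Delta$.
Replacing $W^s$ by $W^0$ therefore costs at most $K/k+K\Delta\sum_b\beta_b\le Kk^{-1/13}$.

The vector $W^0$ is a normalized sum of iid bounded centered vectors.
Applying \eqref{eq:lind} given $Y_1$, we replace it by an independent Gaussian vector $Y_2$ with the same covariance.
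By the law of total covariance, $Y_1+Y_2$ has the covariance of $\tilde f^0$, which is that of $Z|_{\mathcal N}$.
This proves \eqref{eq:goal} and the upper bound.

\medskip\noindent\emph{Step 6: necessity of $k_n\to\infty$.}
The distance is nonincreasing in $k$.
It thus suffices to bound it away from zero for fixed $k$ and large $n$.
Choose $u\in I^*(n,k)$ and $\tau$ with $np_\tau(u)=np(u)=k$.

For fixed $A>1$, \eqref{eq:basic} shows that, with probability bounded away from zero, no observation has $V_\tau\le(Au,Au)$.
Given this event, the number of observations with $V_{\tau j}\le Au$ is binomial.
Its mean is at least $n\{Au-p_\tau(Au)\}\ge cAnu$, because $\lambda_\tau<1$.
Also $r\le2nu$ and $nu\ge2$.
For large $A$, Chebyshev's inequality shows that both numbers exceed $r$ with conditional probability at least $1/2$.

In that case $T_\tau^*(u)=0$, so $\hat\alpha^*(u)\in\{0,\pm\infty\}$.
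Thus $\A_n^*(u)$ is infinite or equal to one fixed value with probability bounded away from zero.
Since $\A^*(u)$ has a continuous law on $\mathbb R$, the distance does not tend to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gumbel}}

\begin{lem}\label{lem:max}
Let $Z$ be a continuous centered Gaussian process on $\mathbb R$ with unit variance.
Suppose that its correlation $\rho$ at any two points at distance $d$ satisfies $|\rho-e^{-d/2}|\le Kd^2$ and $|\rho|\le e^{-cd}$.
Then, for any intervals $J$ with lengths $T\to\infty$,
\[
\PP\Bigl\{\sup_J|Z|\le z(T,x)\Bigr\}\to\exp(-e^{-x}).
\]
\end{lem}

\begin{proof}
For the Ornstein--Uhlenbeck process $Z_0$, with correlation $\rho_0=e^{-d/2}$, this is the classical limit of Darling and Erd\H{o}s (1956).
Put $z=z(T,x)$, so that $Te^{-z^2/2}\asymp1/z$.
Take a grid in $J$ with mesh $\Delta=z^{-5/2}$.

We use the two-sided normal comparison lemma (Leadbetter, Lindgren and Rootz\'en, 1983, Section 11.1).
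It states that the probabilities that $|Z|$ and $|Z_0|$ are at most $z$ on the grid differ by at most
\[
K\sum_{\text{pairs}}|\rho-\rho_0|(1-\bar\rho^2)^{-1/2}e^{-z^2/(1+\bar\rho)},\qquad\bar\rho=|\rho|\vee\rho_0 .
\]
Pairs with $d\le1$ contribute at most
\[
KT\Delta^{-1}e^{-z^2/2}\sum_{j\ge1}(j\Delta)^{3/2}e^{-cz^2j\Delta}\le K\Delta^{-2}z^{-6}=K/z .
\]
Pairs with $1<d\le z^3$ contribute at most $KT\Delta^{-2}z^3e^{-(1/2+c)z^2}$.
The others contribute at most $KT^2\Delta^{-2}e^{-cz^3}$.
All three bounds tend to zero.

For a grid point $t$, the process $Z(\cdot)-\rho(\cdot,t)Z(t)$ is independent of $Z(t)$ and satisfies the conditions of (F2).
With $\epsilon=z^{-9/8}$,
\begin{multline*}
\PP\Bigl\{|Z(t)|\le z,\ \sup_{[t,t+\Delta]}|Z|>z+\epsilon\Bigr\}\\
\le K\int_0^ze^{-(z-y)^2/2-c(y+\epsilon)^2/\Delta}\,dy\le Ke^{-z^2/2-cz^{1/4}} .
\end{multline*}
The sum of these bounds over the grid tends to zero, and the same holds for $Z_0$.
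Since $\epsilon=o(1/z)$ corresponds to an $o(1)$ change of $x$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gumbel}]
By \eqref{eq:basic} and $\Lambda'\asymp t'$, we have $\Lambda_n\asymp\log n$.
Take $k=\log\log\log n$.
The $\Lambda$-length of $I^*(n,k)$ is $\Lambda_n-O(\log k)\sim\Lambda_n$.
Replacing $T$ by an equivalent sequence in $z(T,x)$ amounts to an $o(1)$ change of $x$.
Hence Theorem \ref{thm:main} and Lemmas \ref{lem:corr} and \ref{lem:max} give the limit for the supremum over $I^*(n,k)$.
By \eqref{eq:lin}, this interval is contained in $\hat I_n$ with probability tending to one.
We show that the rest of $\hat I_n$ contributes $O_P(k)$, which is negligible.

A uniform empirical distribution function $G_n$ obeys the following linear bounds (Shorack and Wellner, 1986, Chapter 10).
With probability arbitrarily close to one, for a large constant $A$,
\[
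G_n(x)\le Ax\quad\text{and}\quad G_n(x)\vee n^{-1}\ge x/A\qquad\text{for all }x\in[0,1].
\]
Apply them to the uniform variables $V_{\tau j}$ and $p_\tau(V_{\tau1}\vee V_{\tau2})$.
The first application gives $u/(2A)\le y_{\tau j}\le2Au$ whenever $r\ge1$.
The second, with \eqref{eq:rank} and \eqref{eq:basic}, then gives
\begin{equation}\label{eq:linear}
\sup_{u:\,T_\tau^*(u)>0}|\log(T_\tau^*/p_\tau)|=O_P(1).
\end{equation}
So $|\A_n^*|/\sigma_*=O_P(\sqrt k)$ uniformly on $\hat I_n\cap\{np<k\}$.

Next let $1\le nh<k$.
Inclusion--exclusion gives $|p_U-p_L|\le2h$ and $|T_U^*-T_L^*|\le1-2r/n\le4k/n$.
These four quantities are bounded away from zero with probability tending to one.
Hence $\hat\alpha^*-\alpha=O_P(k/n)$ uniformly, whereas $\sigma_*/\sqrt n\ge c/n$.
This proves the Gumbel limit.

It remains to evaluate $\Lambda_n$.
By Proposition \ref{prop:var}, $q/\sigma_*^2=1/h+O(1)$ on $[1/4,1/2)$.
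That part contributes $\log n+O(1)$.

As $u\downarrow0$, \eqref{eq:var} and \eqref{eq:basic} give
\begin{equation}\label{eq:tail}
\sigma_*^2=\sigma^2+O(1/u),\qquad q=-(\sigma^2)'+O(1/u^2).
\end{equation}
If $\lambda_L\lambda_U=0$, then $p/u\to0$, and so $q/\sigma_*^2\sim-(\log\sigma^2)'$.
Since $\sigma^2\asymp n$ at the left endpoint of $I^*(n,1)$, the part $u<1/4$ contributes $\{1+o(1)\}\log n$.

If $\lambda_L\lambda_U>0$, then $\kappa_\tau=1$ and $a_{\tau j}\to\lambda_\tau\kappa_{\tau j}$.
Thus $u^2q$ and $u\sigma_*^2$ tend to the numerator and denominator of $\Theta$, respectively.
The denominator is positive by Proposition \ref{prop:var}.
The left endpoint is of order $1/n$, so the contribution is $\{\Theta+o(1)\}\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:band}}

\begin{proof}
Write $z=z(\log n,x)\sim\sqrt{2\log\log n}$.
Let $\hat\sigma^2$ be $1/T_L+1/T_U$ or its rank version.
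The linear bounds give \eqref{eq:linear} also for $T_\tau$, for every copula.
Hence $\sigma/\hat\sigma=O_P(1)$ uniformly on the range of either band.
In the rank case we also have $\sigma_*\le K\sigma$.

We first discard thresholds whose contribution to the studentized supremum is $o_P(z)$.
Let $k=\log\log\log n$ and $k'=\log^2n$.
Thresholds with $np<k$ contribute $O_P(\sqrt k)$ by \eqref{eq:linear}.
Those with $k\le np\le k'$ occupy a time interval of length $O(\log\log n)$, where time is $\log\sigma^2$ in (i) and $\Lambda$ in (ii).
Since $\A/\sigma$ is an Ornstein--Uhlenbeck process in the time $\log\sigma^2$, Lemma \ref{lem:max} applies in both cases.
By Theorems \ref{thm:known} and \ref{thm:main}, these thresholds also contribute $O_P(\sqrt k)$.
In (ii) the same argument covers $1/\log n\le u\le1/4$.
Thresholds $u\ge1/4$ contribute $O_P(1)$ in (ii), by \eqref{eq:rank}, (F1) and the Lipschitz property of $C$.

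On the remaining interval, the proofs of Theorems \ref{thm:known} and \ref{thm:main} give, uniformly,
\[
\hat\sigma/\sigma=1+O_P(\log k'/\sqrt{k'})=1+o_P(z^{-2}).
\]
Such a factor changes $x$ by $o_P(1)$.
We may therefore replace $\hat\sigma$ by $\sigma$, and then replace $\A_n$ or $\A_n^*$ by its Gaussian approximation.

In (i), the remaining time interval has length $\{1+o(1)\}\log n$, and Lemma \ref{lem:max} gives the result.

In (ii), the remaining interval lies in $(0,1/\log n]$.
Its $\Lambda$-length is of order $\log n$, and it is $\{1+o(1)\}\log n$ if $\lambda_L\lambda_U=0$.
If $\kappa_L\vee\kappa_U>1$, then $p/u=O(u^c)$.
So \eqref{eq:tail} gives $\sigma_*/\sigma=1+o(z^{-2})$ on this interval, and the coverage tends to $\exp(-e^{-x})$.

Finally, let $\kappa_L=\kappa_U=1$.
Dropping the last two terms of \eqref{eq:var}, which are nonpositive, we find
\[
\limsup_{u\downarrow0}u(\sigma_*^2-\sigma^2)\le\sum_\tau\bigl\{-2+\lambda_\tau+(\kappa_{\tau1}^2+\kappa_{\tau2}^2)(1-\lambda_\tau)\bigr\}\le-2 .
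\]
Thus $\sigma_*\le\sigma$ near zero, which proves the lower bound on the coverage when $\lambda_L\lambda_U=0$.
If $\lambda_L\lambda_U>0$, then $\sigma^2\asymp1/u$, so $\sigma_*\le(1-c)\sigma$ near zero.
By Lemma \ref{lem:max}, the supremum of $|\A^*|/\sigma_*$ over the remaining interval is $\{1+o_P(1)\}z$.
The coverage therefore tends to one.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berghaus, B., B\"ucher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772.
\item B\"ucher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
\item B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42, 1598--1634.
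\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.
\item Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. \emph{Ann. Statist.} 7, 116--138.
\item Einmahl, J. H. J., de Haan, L. and Li, D. (2006). Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. \emph{Ann. Statist.} 34, 1987--2014.
\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.} 7, 108--115.
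\item Kato, S., Yoshiba, T. and Eguchi, S. (2020). Copula-based measures of asymmetry between the lower and upper tail probabilities. arXiv:2008.01314. Published in \emph{Statistical Papers} 63 (2022); our references are to the arXiv version.
\item Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.
\item Koike, T., Kato, S. and Yoshiba, T. (2024). Measuring and testing tail equivalence. arXiv:2407.14349.
\item Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Ann. Statist.} 49, 2552--2576.
\item Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Mason, D. M. and van Zwet, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} 15, 871--884.
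\item Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\item Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\end{list}

\end{document}
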